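\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ag}{\mathsf{Ag}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\lang}[1]{\mathcal{EL#1}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\tape}{\mathsf{tape}}
\newcommand{\cells}{\mathsf{cells}}
\newcommand{\pin}{\mathsf{pin}}
\newcommand{\start}{\mathord{\triangleright}}

\begin{document}

\title{Epistemic Logic over Data Tables\\
{\large The Decidability Boundary for Common, Distributed and Mutual Knowledge}}
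\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and W\'ang interpret eight epistemic languages over abstract similarity graphs, motivated by data mining, and find that satisfiability is no harder than in classical epistemic logic. We determine what happens when the graph comes from numerical data. A table is a finite set of rows with $d$ real attributes, in which each agent perceives each attribute up to a tolerance that the language does not mention. For every fixed $d$, every number of agents and each of the eight languages, we settle whether satisfiability over tables is decidable. With one attribute, it is decidable exactly for one agent, and for two agents without common knowledge. With two attributes, it is decidable exactly when common knowledge is absent and either there is one agent or distributed and mutual knowledge are absent too. With three or more attributes it is always undecidable, even for one agent and formulas of modal depth four. In every undecidable case the valid formulas are not recursively enumerable. If the number of attributes is not bounded, all eight logics are decidable. We also classify the logics of finite subsets of any real normed space, provided that there are at least two agents or the language has common knowledge.
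\end{abstract}

\section{Introduction}

An agent knows $\phi$ if $\phi$ holds in every situation that is too similar to the actual one for her to tell apart. Liang and W\'ang \cite{LW2023} develop this idea with a notion of similarity taken from data mining. They keep the standard epistemic language and place the agents' abilities in the model. Pooling the abilities of a group gives distributed knowledge, and keeping only the shared abilities gives a new operator, mutual knowledge (renamed field knowledge in \cite{LW2024}). One of their conclusions is that this richer semantics has no computational cost: satisfiability is PSPACE complete without common knowledge and EXPTIME complete with it. They propose to study stronger conditions on similarity, and in later work they explain how to obtain a model from a dataset \cite[Section~2.3]{LW2026}.

These complexity results concern all similarity graphs. In an application to data, however, the schema is usually fixed. The states are rows with $d$ numerical attributes, and two rows are similar when their entries are close, as in tolerance rough sets \cite{SS1996} and in Williamson's margin-for-error semantics \cite{Williamson1994}. Is reasoning about knowledge over such data still decidable, and can it be axiomatized?

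We answer this question for finite tables in which each agent has a tolerance for each attribute. The answer is shown in Table~\ref{tab:main}, and it has three notable features. First, three attributes make the basic modal language undecidable, with one agent and no group knowledge. Second, with two attributes the basic language is decidable for any number of agents, but the distributed knowledge of two agents makes it undecidable, and so does their mutual knowledge. Over abstract graphs neither operator changes the complexity. Third, the boundary is not monotone. For three agents the basic language is undecidable with one attribute, decidable with two, and undecidable again with three.

\begin{table}[htbp]
\centering
\caption{The numbers $n\geq1$ of agents for which satisfiability over finite tables with $d$ attributes is decidable. In all other cases it is $\Sigma^0_1$-complete, so the logic has no recursive axiomatization.}\label{tab:main}
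\medskip
\begin{tabular}{lcccc}
\toprule
Language & $d=1$ & $d=2$ & fixed $d\geq3$ & $d$ unbounded\\
\midrule
$\lang{}$ & $n\leq2$ & all & none & all\\
$\lang{D}$, $\lang{M}$, $\lang{DM}$ & $n\leq2$ & $n=1$ & none & all\\
$\lang{C}$, $\lang{CD}$, $\lang{CM}$, $\lang{CDM}$ & $n=1$ & none & none & all\\
\bottomrule
\end{tabular}
\end{table}

The closest earlier work is on logics of metric spaces \cite{KSSWZ2003}. Wolter and Zakharyaschev \cite{WZ2005} show that a logic with numerical distance operators and a universal modality is decidable on the line and undecidable on the plane. Sheremet et al.\ \cite{STWZ2005} obtain undecidability over finite subsets of the line, using an operator that compares distances. The languages studied here have no numerals, no comparison operator and no universal modality. Agnew et al.\ \cite{AGHSW2025} use packing formulas with a single nearness operator to distinguish the dimensions of Euclidean spaces, and we build on formulas of that kind. Two-variable logic is decidable over finite structures with two linear orders \cite{SZ2012} and undecidable with three \cite{Kieronski2011}. We use the first result. The second does not transfer directly, since our one-agent language sees only a single symmetric relation. Our treatment of one attribute adapts ideas from timed automata \cite{AHV1993,CJ1999,Doyen2007}. For similarity logics of information systems without a fixed numerical schema, see \cite{DO2002}.

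Section~\ref{sec:logics} introduces tables and shows that, with $d$ unbounded, they have the same logic as reflexive similarity models. Section~\ref{sec:undec} gives three undecidability proofs, for $d\geq3$, $d=2$ and $d=1$. Section~\ref{sec:dec} decides the remaining cases, states the classification (Theorem~\ref{thm:main}), and treats similarity measured by a norm (Theorem~\ref{thm:norm}).

\section{Syntax and Semantics}\label{sec:logics}

We recall the languages and models of \cite{LW2023}, and then single out the models that come from numerical data.

\subsection{Syntax}

Fix a countably infinite set of propositional variables and a set $\ag$ of $n\geq1$ agents.

\begin{definition}[formal languages]
The language $\lang{CDM}$ is given by
\[
\phi::=p\mid\neg\phi\mid(\phi\to\phi)\mid K_a\phi\mid C_G\phi\mid D_G\phi\mid M_G\phi,
\]
where $a\in\ag$ and $\emptyset\neq G\subseteq\ag$. Omitting some of the operators $C$, $D$, $M$, and the corresponding letters of the name, gives the other seven languages. We write $\hK_a$ for $\neg K_a\neg$. An empty disjunction is $\bot$.
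\end{definition}

\subsection{Semantic models}

\begin{definition}[similarity models \cite{LW2023}]
A \emph{similarity model} $(W,A,E,C,\nu)$ consists of a nonempty set $W$ of states, a set $A$ of abilities, a symmetric function $E:W\times W\to\wp(A)$ such that $E(s,t)=A$ only if $s=t$, a function $C:\ag\to\wp(A)$, and a valuation $\nu$. It is \emph{reflexive} if $E(s,s)=A$ for all $s$. Put
\[
C(K_a)=C(a),\qquad C(D_G)=\bigcup_{a\in G}C(a),\qquad C(M_G)=\bigcap_{a\in G}C(a).
\]
We call $K_a$, $D_G$ and $M_G$ the \emph{one-step operators}. For such an operator $O$, states $s,t$ are \emph{$O$-related} if $C(O)\subseteq E(s,t)$, and $O\phi$ is true at $s$ if $\phi$ is true at all $O$-related states. The formula $C_G\phi$ is true at $s$ if $\phi$ is true at every state reached from $s$ by one or more $K_a$-steps with $a\in G$.
\end{definition}

We write $s[i]$ for the $i$-th coordinate of a vector $s$.

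\begin{definition}[tables]
A \emph{$d$-model} consists of a nonempty set $W\subseteq\R^d$, a \emph{tolerance} $r_a\in(0,\infty)^d$ for each agent $a$, and a valuation. We identify it with the reflexive similarity model in which $A=\{1,\dots,d\}\times(0,\infty)$ and
\[
E(s,t)=\{(i,\rho)\in A: |s[i]-t[i]|\leq\rho\},\qquad C(a)=\{(i,\rho)\in A:\rho\geq r_a[i]\}.
\]
A \emph{$d$-table} is a $d$-model in which $W$ is finite.
\end{definition}

The ability $(i,\rho)$ is that of noticing a difference greater than $\rho$ in attribute $i$. Each one-step operator has a tolerance $r$, and it relates $s$ and $t$ iff $|s[i]-t[i]|\leq r[i]$ for all $i$. The tolerance of $K_a$ is $r_a$. Those of $D_G$ and $M_G$ are the coordinatewise minimum and maximum of the $r_a$ with $a\in G$. Allowing the tolerances $0$ and $\infty$ would change nothing for tables, where they can be replaced by very small and very large numbers.

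\begin{example}
Two nurses estimate temperature and pulse, with $r_a=(0.2,20)$ and $r_b=(1,5)$. The rows are $s_1=(37,70)$, $s_2=(37.1,85)$, $s_3=(37.8,72)$ and $s_4=(36.2,55)$. Let $p$ be true only at $s_1$, and let $q$ be false only at $s_4$. At $s_1$ neither nurse knows $p$, but $D_{\{a,b\}}p$ is true. Moreover $C_{\{a,b\}}q$ is true there, while $M_{\{a,b\}}q$ is false.
\end{example}

The \emph{satisfiability problem over $d$-tables} asks whether a given formula is true at some state of some $d$-table. Both the rows and the tolerances may be chosen freely.

\subsection{Semantic correspondence}

Every finite graph is an intersection graph of unit cubes in some dimension \cite{Roberts1969}. In the same way, tables impose nothing beyond reflexivity as long as $d$ may vary.

\begin{proposition}\label{prop:free}
An $\lang{CDM}$-formula is satisfiable in a reflexive similarity model iff it is satisfiable in a $d$-table for some $d$. This property is decidable.
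\end{proposition}
\begin{proof}
Let $\phi$ be satisfied in a reflexive similarity model. The \emph{type} of a state is the set of subformulas of $\phi$ true there. Let $\Theta$ be the set of types that occur, let $I$ be the finite set of one-step operators, and put $W'=\Theta\times\Z_2^I$. Set $E'(x,x)=A$. Set $E'((\tau,g),(\tau',g+e_O))=C(O)$ if some states of types $\tau,\tau'$ are $O$-related, where $e_O$ is the unit vector of $O\in I$. All other values of $E'$ are $\emptyset$.

If $(\tau,g)$ and $(\tau',g')$ are $O$-related, then so are some original states of types $\tau,\tau'$. Conversely, every $O$-step from a state of type $\tau$ can be copied from every $(\tau,g)$. By induction, a subformula is therefore true at $(\tau,g)$ iff it belongs to $\tau$. For $C_G\psi$, note that a $K_a$-step with $a\in G$ from a type containing $C_G\psi$ leads to a type containing $\psi$ and $C_G\psi$, and that a path refuting $C_G\psi$ can be copied.

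Now take one attribute for each pair $x\neq y$ in $W'$ and each $H\subseteq\ag$ that is empty or equals $\{a:\alpha\in C(a)\}$ for some $\alpha\in A\setminus E'(x,y)$. Its value is $0$ at $x$, $2$ at $y$, and $1$ elsewhere. Its tolerance is $1$ for the agents in $H$ and $2$ for the others. The rows are distinct, and an operator $O$ separates two rows $x,y$ iff $C(O)\not\subseteq E'(x,y)$. So this table satisfies $\phi$. Its size has a computable bound and all its numbers lie in $\{0,1,2\}$, which gives a decision procedure.
\end{proof}

\section{Undecidability}\label{sec:undec}

The three proofs in this section have a common form. Machines are deterministic and run on empty input, and they may accept, reject or run forever.

\begin{definition}[separating reduction]
A \emph{separating reduction in dimension $d$} computes from each Turing machine a formula that is satisfiable in a $d$-table if the machine accepts, and in no $d$-model if it rejects.
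\end{definition}

\begin{lemma}\label{lem:sep}
If a language has a separating reduction in dimension $d$, then its satisfiability problem over $d$-tables is $\Sigma^0_1$-complete, and its satisfiability problem over all $d$-models is undecidable.
\end{lemma}
\begin{proof}
The accepting and the rejecting machines form an effectively inseparable pair. So no set separating them is recursive, and every recursively enumerable set separating them is $\Sigma^0_1$-complete \cite{Rogers1967}. The relations of a table are determined by finitely many rational linear inequalities in its entries and tolerances. Hence rational tables suffice, and satisfiability over $d$-tables is recursively enumerable.
\end{proof}

\subsection{Proof by aligning three tapes}\label{sec:three}

Let $d\geq3$. We use a single agent and omit her name. After rescaling the axes, two states are \emph{adjacent}, written $s\sim t$, iff $\|s-t\|_\infty\leq1$.

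The plan is to run three copies of a queue machine. Copy $i$ reads a word laid out along axis $i$ and writes a word along axis $i+1$, with indices modulo $3$. We first confine states to prescribed unit cubes, and then show that the word read from an axis agrees with the word written on it.

A \emph{cell} is a product of $d$ intervals taken from $[-2,-1]$, $[-1,0]$, $[0,1]$, $[1,2]$. It is \emph{inner} if it lies in $[-1,1]^d$. Take a variable $m_c$ for each of the $4^d$ cells $c$, and put
\[
\at_c=K\neg\bigvee_{c'\neq c}m_{c'},\qquad
\cells=\bigwedge_c\hK\hK(m_c\wedge\at_c)\ \wedge\bigwedge_{\substack{c\text{ inner}\\ c\cap c'\neq\emptyset}}\hK(\at_c\wedge\hK\at_{c'}).
\]

\begin{lemma}[cells]\label{lem:cells}
\leavevmode
\begin{enumerate}
\item Suppose that $\cells$ is true at the origin of a $d$-model. After permuting and reflecting the axes, for each inner cell $c$, every state in $[-2,2]^d$ that satisfies $\at_c$ lies in $c$.
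\item Suppose that $W\supseteq\frac1{10}\Z^d\cap[-2,2]^d$, and that $m_c$ is true exactly at the point of $c$ with coordinates in $\{\pm0.6,\pm1.9\}$. Then $\at_c$ is true at each state in $c$ whose coordinates have absolute values in $(0.4,0.9)\cup(1.6,2]$, and $\cells$ is true at the origin.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Choose witnesses $u_c\in[-2,2]^d$ for the formulas $m_c\wedge\at_c$. They are pairwise nonadjacent, so a cell contains at most one of them. By counting, each $u_c$ lies in exactly one cell $\pi(c)$, and $\pi$ is a permutation. A state in $[-2,2]^d$ that satisfies $\at_c$ is adjacent to no $u_{c'}$ with $c'\neq c$. It thus lies in $\pi(c)$ and in no other cell, so it has no coordinate in $\{-1,0,1\}$. Two such states can be adjacent only if their cells meet.

The second conjunct now shows that $\pi$ maps the finite relation $\{(c,c'):c\text{ inner},\ c\cap c'\neq\emptyset\}$ into itself, and hence onto itself. If two inner cells differ in $h$ factors, then exactly $2^h3^{d-h}$ cells meet both. So $\pi$ preserves Hamming distance on the inner cells. Every isometry of the Hamming cube is given by permuting and reflecting the axes.

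2. A number in $(0.4,0.9)$ is more than $1$ away from $-0.6$ and from $\pm1.9$. A number in $(1.6,2]$ is more than $1$ away from $\pm0.6$ and from $-1.9$. By symmetry this gives the claim about $\at_c$, and with it the first conjunct. For the second, choose the two witnesses coordinatewise from the pairs $(0.5,0.5)$, $(0.5,-0.5)$, $(0.8,1.7)$ and their negatives.
\end{proof}

We use four inner cells: $O_*=[-1,0]^d$, and $O_i=O_*+e_i$ for $i=1,2,3$, where $e_i$ is the $i$-th unit vector. Their formulas are written $\at_*$ and $\at_i$. For $i\neq j$, $x\in O_i$ and $y\in O_j$ we have
\begin{equation}\label{eq:adj}
x\sim y\iff x[i]\leq y[i]+1\ \text{ and }\ y[j]\leq x[j]+1.
\end{equation}
For $x\in O_i$ and $y\in O_*$ we have $x\sim y$ iff $x[i]\leq y[i]+1$.

\begin{lemma}[crossing]\label{lem:cross}
Let $s,s',t\in O_i$ and $u,u'\in O_j$, where $i\neq j$. Suppose that $s\sim u\sim s'$, $t\sim u'$ and $s[i]\leq t[i]\leq s'[i]$. Then $u$ or $u'$ is adjacent to both $s$ and $t$.
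\end{lemma}
\begin{proof}
We have $t[i]\leq s'[i]\leq u[i]+1$ and $s[i]\leq t[i]\leq u'[i]+1$. If $s[j]\leq t[j]$, then $u[j]\leq t[j]+1$, so $t\sim u$. Otherwise $u'[j]\leq s[j]+1$, so $s\sim u'$.
\end{proof}

A modal formula cannot prevent a letter from being represented by many states. The next lemma shows that this does no harm. Let $\Lambda$ be a finite alphabet containing a start letter $\start$. A word is \emph{reduced} if any two of its letters at distance one or two are different.

\begin{definition}[tapes and readings]
A \emph{tape} is a set whose elements each have a position in $\R$ and a letter in $\Lambda$, such that every element with letter $\start$ has a smaller position than every element with another letter. A \emph{reading} is a sequence $s_0,\dots,s_k$ of elements such that:
\begin{itemize}
\item its letters form a reduced word beginning with $\start$;
\item every element whose position lies weakly between those of $s_j$ and $s_{j+1}$ has the letter of $s_j$ or that of $s_{j+1}$.
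\end{itemize}
\end{definition}

\begin{lemma}[unique reading]\label{lem:read}
Given two readings of a tape, the word of one is a prefix of the word of the other.
\end{lemma}
\begin{proof}
The reduced words beginning with $\start$ form a tree under extension by one letter. For each node $w$ and each letter $\lambda$, exactly one node equal or adjacent to $w$ ends in $\lambda$.

List the elements of the two readings in order of position, breaking ties arbitrarily. The first has letter $\start$, and we assign it the root. Assign to each later element the node that ends in its letter and is equal or adjacent to the node of the preceding element. By uniqueness, the same rule holds when the list is traversed backwards.

Let $s_0,\dots,s_k$ be either reading, and let $w_j$ be the word of $s_0,\dots,s_j$. All elements listed up to $s_0$ have letter $\start$ and receive $w_0$. Suppose that $s_j$ receives $w_j$. Between $s_j$ and $s_{j+1}$ the list contains only their two letters, so the nodes assigned there lie in $\{w_j,w_{j+1}\}$, and $s_{j+1}$ receives $w_{j+1}$. Thus the final element of each reading receives the word of that reading.

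Now take a reading that contains the last element of the list. Every listed element precedes its $s_0$, belongs to it, or lies between two of its consecutive elements. So every listed element receives a prefix of its word. This applies to the final element of the other reading.
\end{proof}

\begin{definition}[queue programs]
A \emph{queue program} is a finite directed graph with a start vertex $v_0$ and a set of accepting vertices. Each vertex is an \emph{input} or an \emph{output} vertex, and every edge joins vertices of different kinds. Some vertices carry a letter, which an input vertex \emph{reads} and an output vertex \emph{writes}. We require:
\begin{enumerate}
\item[(a)] If a vertex has several successors, they all read, and they read different letters. Accepting vertices have no letter and no successor.
\item[(b)] On every finite path from $v_0$, vertices with letters are at least three steps apart. The word read and the word written are reduced, and each, if nonempty, has $\start$ in its first place and nowhere else.
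\end{enumerate}
The \emph{run} is the unique maximal path from $v_0$ along which the word read is at all times a prefix of the word written. The program \emph{accepts} if the run ends in an accepting vertex with the two words equal. It \emph{rejects} if the run ends in a nonaccepting vertex without successors.
\end{definition}

Every Turing machine can be converted into a queue program that accepts if it accepts and rejects if it rejects. Use the usual simulation, which keeps the configuration and an end marker in a queue and rotates the queue once per step. Let it begin by writing and reading $\start$, and let it empty the queue before accepting. Tag each letter written with its position modulo $3$. Let the control remember the last two letters read, and delete the reading moves that would violate (b); the run uses none of these. Finally, pad with vertices that carry no letter.

\begin{definition}[the formula of a program]
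Take variables $p_{i,v}$ and $\ell_{i,\lambda}$ for each index $i$, vertex $v$ and letter $\lambda$. Put
\[
\inp_i=\bigvee_{v\text{ input}}p_{i,v},\qquad \out_i=\bigvee_{v\text{ output}}p_{i,v},\qquad \tape_i=\bigvee_\lambda\ell_{i,\lambda}.
\]
Let $\gamma$ be the conjunction of the following, for all $i$ and $\lambda$.
\begin{enumerate}
\item[(Q1)] At most one $p_{i,v}$ is true, and $\inp_i\vee\out_{i-1}\to\at_i$.
\item[(Q2)] $p_{i,v}\to\hK\bigvee\{p_{i,v'}:v'\text{ is a successor of }v\}$, for each nonaccepting $v$.
\item[(Q3)] $\ell_{i,\lambda}\leftrightarrow\bigvee_{v\text{ reads }\lambda}p_{i,v}$ and $\ell_{i,\lambda}\leftrightarrow\bigvee_{v\text{ writes }\lambda}p_{i-1,v}$.
\item[(Q4)] $\ell_{i,\start}\to\hK(\at_*\wedge K\neg\bigvee_{\mu\neq\start}\ell_{i,\mu})$.
\item[(Q5)] For each of the pairs $(X,Y)=(\inp_i,\out_i)$ and $(X,Y)=(\out_{i-1},\inp_{i-1})$, with its own fresh variables $h_\mu$ ($\mu\in\Lambda$): at most two $h_\mu$ are true, and
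\begin{gather*}
\tape_i\wedge h_\lambda\to\ell_{i,\lambda},\qquad
\ell_{i,\lambda}\to K(Y\to K(X\to h_\lambda)),\\
X\wedge h_\lambda\to K(Y\to K(X\wedge\neg\tape_i\to h_\lambda)).
\end{gather*}
\end{enumerate}
The formula of the program is $\Phi=\cells\wedge\bigwedge_i\hK p_{i,v_0}\wedge KK\gamma$. It has modal depth four.
\end{definition}

\begin{lemma}\label{lem:qsound}
If the program rejects, then $\Phi$ is satisfiable in no $d$-model.
\end{lemma}
\begin{proof}
Suppose that $\Phi$ is true at the origin, and normalize the axes by Lemma~\ref{lem:cells}. By (Q1), a state within two steps of the origin that satisfies $\inp_i$ lies in $O_i$, and one that satisfies $\out_i$ lies in $O_{i+1}$. Such a state is therefore adjacent to the origin, and $\gamma$ is true at all its neighbours. So (Q2) can be applied repeatedly. For each $i$ we obtain a walk $P_i$ of states that follows, through the variables $p_{i,v}$, a path of the program from $v_0$. This path is infinite or ends in an accepting vertex.

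Let $S_i$ be the set of states within two steps of the origin that satisfy $\tape_i$. By (Q1) and (Q3), each $s\in S_i$ lies in $O_i$ and has a unique letter. Give it the position $s[i]$. If $s$ has letter $\start$ and $t\in S_i$ does not, then (Q4) gives $u\in O_*$ with $s[i]\leq u[i]+1<t[i]$. So $S_i$ is a tape.

We claim that the states at which $P_i$ reads form a reading of $S_i$, and that so do the states at which $P_{i-1}$ writes. Here we take any nonempty finite initial part of either sequence. Let $(X,Y)$ be the corresponding pair in (Q5). Let $x_0,\dots,x_k$ be the successive states on the $X$-side of the walk from one letter $\lambda$ to the next letter $\lambda'$. Then $\lambda\neq\lambda'$, consecutive $x_j$ have a common neighbour satisfying $Y$, and $x_1,\dots,x_{k-1}$ falsify $\tape_i$. By (Q5), $h_\lambda$ spreads to these intermediate states from $x_0$, and $h_{\lambda'}$ spreads to them from $x_k$. Hence no $h_\mu$ with $\mu\notin\{\lambda,\lambda'\}$ is true at any of them. The same holds at $x_0$ and $x_k$, by the first implication of (Q5).

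Let $t\in S_i$ have letter $\mu$ and a position between those of $x_0$ and $x_k$. Its position lies between those of two consecutive $x_j$. By (Q3) and (Q2), $t$ has a neighbour satisfying $Y$. By Lemma~\ref{lem:cross}, $t$ and some $x_j$ have a common neighbour satisfying $Y$. So $h_\mu$ is true at $x_j$, and $\mu\in\{\lambda,\lambda'\}$. With (b), this proves the claim.

Let $v_0,\dots,v_N$ be the run. We show by induction that all three walks follow $v_0,\dots,v_j$. Suppose that this holds for some $j<N$. The walks continue, since $v_j$ is not accepting, and there is nothing to prove if $v_j$ has one successor. Otherwise $v_{j+1}$ reads some letter, say the $k$-th, of the word $w$ written along $v_0,\dots,v_j$. The walk $P_{i-1}$ has written $w$, and in its next step $P_i$ reads its $k$-th letter. By Lemma~\ref{lem:read} this is the $k$-th letter of $w$. By (a), $P_i$ moves to $v_{j+1}$.

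Thus the walks reach $v_N$, which is not accepting and has no successor. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:qcomplete}
If the program accepts, then $\Phi$ is satisfiable in a $d$-table.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_N$ be the run, and let $w$ be the word that it reads and writes. Choose $\zeta_1<\dots<\zeta_{|w|}$ in the interval $J=(-0.6,-0.4)$. Choose $f:\{0,\dots,N+1\}\to J$ such that $f(j)<f(j+2)$, and $f(j)=\zeta_k$ whenever $v_j$ reads or writes the $k$-th letter. This is possible because reading and writing take place at times of opposite parity.

For each $i$ and each $j\leq N$ we define a point $s_{i,j}$. Two of its coordinates are prescribed:
\[
(s_{i,j}[i],\,s_{i,j}[i+1])=
\begin{cases}
(f(j)+1,\ f(j+1))&\text{if $v_j$ is an input vertex,}\\
(f(j+1),\ f(j)+1)&\text{if $v_j$ is an output vertex.}
\end{cases}
\]
Suppose that $v_j$ reads and $v_l$ writes the $k$-th letter. Then $s_{i,j}$ and $s_{i-1,l}$ both have $i$-th coordinate $\zeta_k+1$. Their other prescribed coordinates concern the two different axes $i+1$ and $i-1$. We let them be one and the same point. All coordinates that are still undefined are set to $-1/2$.

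The table consists of these points, the grid of Lemma~\ref{lem:cells}(2) with its valuation of the $m_c$, and the points $s_{i,j}-e_i$ for which $v_j$ reads $\start$. Make $p_{i,v}$ true exactly at the $s_{i,j}$ with $v_j=v$. For fixed $i$ these points are distinct. Define $\ell_{i,\lambda}$ by (Q3), whose two halves agree because of the identifications. Lemma~\ref{lem:cells}(2) gives $\cells$ and (Q1), and the points $s_{i,j}-e_i$ witness (Q4).

If $j$ and $l$ have opposite parity, then \eqref{eq:adj} gives
\[
s_{i,j}\sim s_{i,l}\iff f(j)\leq f(l+1)\text{ and }f(l)\leq f(j+1)\iff |j-l|=1.
\]
So the edges between $\inp_i$-states and $\out_i$-states form exactly a copy of the run, and (Q2) holds.

For a pair $(X,Y)$ in (Q5), consider the sequence of $X$-states in this copy. At a state with letter $\lambda$, make only $h_\lambda$ true. At a state without a letter, make true the variables of the preceding and the following letter of the sequence, where these exist. Elsewhere make all $h_\lambda$ false. Two $X$-states with a common $Y$-neighbour are equal or consecutive in the sequence, and by (b) consecutive ones do not both have letters. So (Q5) holds. Hence $\gamma$ is true everywhere and $\Phi$ is true at the origin.
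\end{proof}

Lemmas~\ref{lem:qsound} and~\ref{lem:qcomplete} give the first reduction.

\begin{theorem}[undecidability, part 1]\label{thm:u3}
For every $d\geq3$, the one-agent $\lang{}$-formulas of modal depth four have a separating reduction in dimension $d$.
\end{theorem}

For a fresh variable $q$, let $\phi^q$ result from $\phi$ by recursively replacing $O\psi$ with $O(q\to\psi)$ for each one-step operator $O$. A one-agent $\lang{}$-formula $\phi$ is satisfiable in a $d$-model iff $q\wedge\phi^q$ is satisfiable in one with $W=\R^d$. So Lemma~\ref{lem:sep} also gives the following.

\begin{corollary}
For $d\geq3$, the unimodal logic of the frame $\R^d$ with the relation $\|s-t\|_\infty\leq1$ is undecidable.
\end{corollary}

\subsection{Proof by packing}\label{sec:packing}

Let $\|\cdot\|$ be any norm on $\R^d$, where $d\geq1$. Let $\Box$ be an operator whose relation is $\|s-t\|\leq1$, and let $\Diamond$ be its dual. Let $N$ be the largest size of a subset of a closed ball of radius $7$ with all pairwise distances greater than $1$. It is finite by compactness. For a formula $q$ and fresh variables $m_1,\dots,m_{N-1}$, put
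\[
\pin(q)=\Diamond\bigwedge_{i=1}^{N-1}\Diamond^7\Big(m_i\wedge\Box\Big(\neg q\wedge\bigwedge_{j\neq i}\neg m_j\Big)\Big).
\]
This formula describes a largest packing with one point missing, and confines $q$ to the hole.

\begin{lemma}[pinning]\label{lem:pin}
\leavevmode
\begin{enumerate}
\item If $\pin(q)$ is true at $s$, then any two $q$-states within distance $6$ of $s$ are at distance at most $1$ from each other.
\item There are $\eps>0$, a finite set $F$ of vectors of norm at most $8$, and $f_1,\dots,f_{N-1}\in F$ with the following property. Suppose that $s+F\subseteq W$. Suppose also that, among the states within distance $9$ of $s$, each $m_i$ is true exactly at $s+f_i$, and $q$ is true only within distance $\eps$ of $s$. Then $\pin(q)$ is true at $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $c$ witness the outer diamond. If the claim failed, the two $q$-states and the witnesses for the $m_i$ would be $N+1$ points in the ball of radius $7$ about $c$ with pairwise distances greater than $1$.

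2. Take a largest packing $f_0,\dots,f_{N-1}$ in a ball of radius $7$ with centre $c$. Since $c$ cannot be added to it, one of its points, say $f_0$, is within distance $1$ of $c$. Translate so that $f_0=0$. Let $F$ consist of the points $c+\frac k7(f_i-c)$ with $0\leq k\leq7$ and $0\leq i<N$. Choose $\eps>0$ with $\|f_i\|>1+\eps$ for all $i\geq1$.
\end{proof}

A one-step operator with tolerance $r$ corresponds to the norm $\max_i|x[i]|/r[i]$. These norms are linearly isometric, so for them $N$ and $\eps$ depend only on $d$.

Our first use of pinning is to simulate a universal modality. A model \emph{realizes} a pair of formulas $(\alpha,\gamma)$ if $\alpha$ is true at some state and $\gamma$ is true at all states.

\begin{lemma}[global constraints]\label{lem:global}
Let $\alpha$ and $\gamma$ use only operators from a set $\mathcal O$ of one-step operators.
\begin{enumerate}
\item Let $\mathcal O=\{K_a:a\in G\}$. A $d$-model that realizes $(\alpha,\gamma)$ satisfies $\alpha\wedge C_G\gamma$. A $d$-model that satisfies this formula has a submodel realizing $(\alpha,\gamma)$.
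\item Let $\Box$ be another one-step operator, let $q$ be fresh, and put
\[
\theta=q\wedge\pin(q)\wedge\alpha^q\wedge\Box(q\to\gamma^q).
\]
If $\theta$ is satisfied in a $d$-model in which the relation of $\Box$ includes those of $\mathcal O$, then a submodel realizes $(\alpha,\gamma)$. Conversely, suppose that a table realizes $(\alpha,\gamma)$, and that the tolerance of $\Box$ can be made arbitrarily large in all coordinates without changing those of $\mathcal O$. Then $\theta$ is satisfiable in a table.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, restrict the model to the reachable states. For 2, let $\theta$ be true at $s$, and let $W'$ be the set of $q$-states that are $\Box$-related to $s$. A $q$-state that is one $\mathcal O$-step from $W'$ is within distance $2$ of $s$ in the norm of $\Box$. By Lemma~\ref{lem:pin}(1) it belongs to $W'$. So the submodel on $W'$ realizes $(\alpha,\gamma)$.

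Conversely, let $\alpha$ be true at $s$. Enlarge the tolerance of $\Box$ until the whole table lies within distance $\eps$ of $s$. Make $q$ true exactly at the old states, add $s+F$, and apply Lemma~\ref{lem:pin}(2).
\end{proof}

Our second use of pinning is to close the squares of a grid. We work with two-counter machines, which simulate Turing machines \cite{Minsky1967}. Such a machine has finitely many \emph{locations}, including an accepting and a rejecting one, which have no outgoing transitions. Every other location has either one transition, which increments a counter, or two transitions for the same counter: a zero test, enabled when it is zero, and a decrement, enabled when it is positive. The machine starts at a nonfinal location $\sigma_0$ with both counters zero.

\begin{lemma}[grids]\label{lem:grid}
Fix a norm on $\R^d$, where $d\geq2$. From a two-counter machine one can compute a pair $(\alpha,\gamma)$, using only $\Box$, that is realized on a finite subset of $\R^d$ if the machine accepts, and on no subset if it rejects.
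\end{lemma}
\begin{proof}
A \emph{tile} is a triple $(S,Z,B)$, where $S$ is a set of nonrejecting locations and $Z,B\subseteq\{1,2\}$. The sets $Z$ and $B$ say which counters are zero and which are at their bound. We require two things. If $S$ contains the source of a zero test of a counter $i\in Z$, then it contains the target. If $S$ contains the source of an increment of $i$, then $i\notin B$. A tile is \emph{initial} if $\sigma_0\in S$ and $Z=\{1,2\}$. Write $(S,Z,B)\to_i(S',Z',B')$ if
\begin{itemize}
\item $Z'=Z\setminus\{i\}$ and $B=B'\setminus\{i\}$;
\item each increment of $i$ with source in $S$ has its target in $S'$;
\item each decrement of $i$ with source in $S'$ has its target in $S$.
\end{itemize}
A \emph{tiling} is a map $\tau$ from a product of two nonempty initial segments of $\mathbb N$ to tiles, such that $\tau(0,0)$ is initial and the following holds for each $z$ in the domain. The point $z+e_i$ is in the domain iff $i$ is not in the $B$-part of $\tau(z)$, and in that case $\tau(z)\to_i\tau(z+e_i)$.

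In a tiling, the $Z$-part of $\tau(z)$ lists the zero coordinates of $z$. By induction on time, every configuration $(\sigma,z)$ of the computation has $z$ in the domain and $\sigma$ in the $S$-part of $\tau(z)$. So a rejecting machine has no tiling. An accepting machine has a finite one, obtained by recording the locations visited at each point of a large enough rectangle.

Choose independent unit vectors $u_1,u_2$. Choose $L$ such that $\|z_1u_1+z_2u_2\|>17$ for all nonzero $(z_1,z_2)\in L\Z^2$. Take variables $p_{c,t}$ for the \emph{colours} $c\in\Z_L^2$ and the tiles $t$, and put $g_c=\bigvee_tp_{c,t}$. Let $\alpha$ be the disjunction of the $p_{(0,0),t}$ with $t$ initial. Let $\gamma$ be the conjunction of the formulas
\[
g_c\to\pin(g_c),\qquad p_{c,t}\to\Box\neg p_{c,t'}\quad(t\neq t'),\qquad p_{c,t}\to\Diamond\bigvee_{t\to_it'}p_{c+e_i,t'}.
\]
The last formula is included whenever $i$ is not in the $B$-part of $t$, and each colour has its own variables for $\pin$.

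Given a finite tiling, put the tile $\tau(z)$ with colour $z\bmod L$ at $z_1u_1+z_2u_2$, and add a translate of $F$ at each of these points. By Lemma~\ref{lem:pin}(2) and the choice of $L$, this realizes $(\alpha,\gamma)$.

Conversely, suppose that $(\alpha,\gamma)$ is realized. We construct a tiling $\tau$ and states $s_z$ such that $s_z$ satisfies $p_{z\bmod L,\tau(z)}$ and $\|s_z-s_{z+e_i}\|\leq2$. Start at a state satisfying $\alpha$. Along each axis $i$, follow the diamonds until $i$ enters the $B$-part, or forever. This determines the domain, which we fill in by induction on $z_1+z_2$.

Let $z_1,z_2>0$. Membership of $i$ in the $B$-part is preserved by $\to_{3-i}$, so $i$ is not in the $B$-part of $\tau(z-e_i)$. Hence $s_{z-e_i}$ has a neighbour $y_i$ with colour $z\bmod L$ and a tile $t_i$ such that $\tau(z-e_i)\to_it_i$. Going through $s_{z-e_1-e_2}$ gives $\|y_1-y_2\|\leq6$. By Lemma~\ref{lem:pin}(1), $\|y_1-y_2\|\leq1$, and so $t_1=t_2$. Put $s_z=y_1$ and $\tau(z)=t_1$. This yields a tiling, so the machine does not reject.
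\end{proof}

\begin{theorem}[undecidability, part 2]\label{thm:u2}
In dimension $2$ there are separating reductions for $\lang{C}$ with one agent, for $\lang{D}$ with two agents, and for $\lang{M}$ with two agents.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:global} to the pair of Lemma~\ref{lem:grid}. For $\lang{C}$, write the pair with $K_a$ and use part 1. For $\lang{D}$, write it with $D_{\{a,b\}}$ and use part 2 with $K_b$ as the coarser operator. For $\lang{M}$, write it with $K_a$ and use $M_{\{a,b\}}$ as the coarser operator. In the last two cases the required inclusion of relations holds in every model. For an accepting machine we take $r_a=(1,1)$ and let $r_b$ grow.
\end{proof}

\subsection{Proof by nested intervals}\label{sec:line}

Let $d=1$, and write $r=r_a$ and $R=r_b$. We encode counters by displacements, as is done for parametric timed automata \cite{AHV1993}. The language cannot demand a step of an exact length. Much as in \cite{Doyen2007}, we therefore enclose the exact position between two states.

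Suppose that we are given finitely many \emph{roles}, \emph{rules} $(q,e,Q)$ and \emph{bans} $(q,e,q')$. Here $q,q'$ are roles, $Q$ is a set of roles, and $e\in\{a,b\}$. Take variables $x_q,y_q$, and write $x_Q,y_Q$ for their disjunctions over $Q$. Let $\gamma$ be the conjunction of
\begin{align*}
&x_q\to\neg y_q\wedge\hK_ay_q&&\text{for each role $q$},\\
&x_q\to\hK_ex_Q\wedge\hK_eK_e\neg(y_q\vee x_Q\vee y_Q),\qquad y_q\to K_e\neg y_Q&&\text{for each rule $(q,e,Q)$},\\
&x_q\to K_e\neg x_{q'}&&\text{for each ban $(q,e,q')$}.
\end{align*}
A role $q$ \emph{occurs at} a real number $z$ if there are an $x_q$-state $s$ and a $y_q$-state $s'$ with $s\leq z<s'\leq s+r$.

\begin{lemma}[exact steps]\label{lem:steps}
Suppose that $r\leq R$, that $\gamma$ is true everywhere, and that $q$ occurs at $z$.
\begin{enumerate}
\item For each rule $(q,e,Q)$, some role in $Q$ occurs at $z+r_e$.
\item For each ban $(q,e,q')$, if $q'$ occurs at $z'$, then $|z-z'|>r_e-r$.
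\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $s,s'$ witness the occurrence, and put $\rho=r_e$. Let $t$ witness the second diamond of the rule at $s$. Then $|t-s|\leq\rho<|t-s'|$ and $s<s'\leq s+\rho$, so $t\in[s-\rho,s]$. Hence this interval contains no state satisfying $x_Q\vee y_Q$.

Choose $q'\in Q$, an $x_{q'}$-state $u$ with $|u-s|\leq\rho$, and a $y_{q'}$-state $u'$ with $|u'-u|\leq r$. Since $u\notin[s-\rho,s]$, we have $u>s$. Thus $u'>s-\rho$, and so $u'>s\geq s'-\rho$. As $|u'-s'|>\rho$, it follows that $u'>s'+\rho$. Therefore
\[
u\leq s+\rho\leq z+\rho<s'+\rho<u'\leq u+r.
\]

2. There are an $x_q$-state in $(z-r,z]$ and an $x_{q'}$-state in $(z'-r,z']$, and they are more than $r_e$ apart.
\end{proof}

We also allow rules $(q,w,Q)$ in which $w$ is a nonempty word over $\{a,b\}$. Such a rule abbreviates a chain of rules through fresh roles.

\begin{lemma}\label{lem:counter}
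From a two-counter machine one can compute a pair $(\alpha,\gamma)$, using only $K_a$ and $K_b$, that is realized in a $1$-table if the machine accepts, and in no $1$-model if it rejects.
\end{lemma}
\begin{proof}
For a transition $\delta$, let $\delta_i\in\{-1,0,1\}$ be its effect on counter $i$, and put $\delta_0=0$. The roles are $*$, $T(i,j,\delta)$, $Z(j)$ and $G(i,j)$, where $i\in\{0,1,2\}$ and the time $j$ is taken modulo $10$. For a location $\sigma$, let $\mathbf T(i,j,\sigma)$ be the set of roles $T(i,j,\delta)$ such that $\delta$ leaves $\sigma$. The rules are
\begin{align*}
&(*,\ b,\ \mathbf T(i,0,\sigma_0)),\\
&(T(i,j,\delta),\ ba^{2+2\delta_i},\ \mathbf T(i,j+1,\sigma))\quad\text{if the target $\sigma$ of $\delta$ is not accepting},\\
&(T(0,j,\delta),\ ba,\ \{Z(j)\}),\qquad (T(0,j,\delta),\ bb,\ \{G(0,j)\}),\\
&(T(i,j,\delta),\ a^4,\ \{G(i,j)\})\quad\text{for }i=1,2.
\end{align*}
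For $i=1,2$ the bans are:
\begin{enumerate}
\item[(B1)] $(T(0,j,\delta),b,T(i,j,\delta'))$ for $\delta\neq\delta'$;
\item[(B2)] $(T(0,j,\delta),a,T(i,j,\delta))$ if $\delta$ decrements counter $i$;
\item[(B3)] $(Z(j),b,T(i,j,\delta))$ if $\delta$ is a zero test of counter $i$;
\item[(B4)] $(G(0,j),b,G(i,j))$.
\end{enumerate}
This defines $\gamma$. With fresh variables $f_1,\dots,f_5$, put $\alpha=x_*\wedge\bigwedge_k\hK_b(f_k\wedge K_a\neg\bigvee_{l\neq k}f_l)$.

Suppose that $(\alpha,\gamma)$ is realized. An interval of length $2R$ contains five states that are pairwise more than $r$ apart, so $R>2r$. After reflecting the line if necessary, $*$ occurs somewhere. We prove the following by induction on $j$. If the configuration at time $j$ is $(\sigma,c_1,c_2)$, with $\sigma$ not accepting, and we put $c_0=0$, then there is $z$ such that for $i=0,1,2$,
\[
\text{some role in $\mathbf T(i,j,\sigma)$ occurs at $z+2rc_i$,}\qquad\text{and}\qquad 2rc_i\leq R-r.
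\]
The rules for $*$ give the case $j=0$. For the step we apply Lemma~\ref{lem:steps}. By (B1), the three roles carry the same transition $\delta$. If $\delta$ decrements counter $i$, then (B2) gives $c_i>0$. If $\delta$ is a zero test of counter $i$, then (B3) gives $R+r-2rc_i>R-r$, so $c_i=0$. Thus $\delta$ is the transition that the machine takes.

By (B4), $|2R-4r-2rc_i|>R-r$ for $i=1,2$. The number inside the absolute value is at least $R-3r$, which exceeds $-(R-r)$. So it exceeds $R-r$, which means that $2r(c_i+1)<R-r$. Finally, unless the next location is accepting, the rules give the next three roles at $(z+R+2r)+2r(c_i+\delta_i)$. This completes the induction. Since $\mathbf T(i,j,\sigma)$ is empty for the rejecting location, the machine does not reject.

Now suppose that the machine accepts, with counter values at most $c$. Put $r=1$ and $R=2c+5$. Place $*$ at $0$ and apply all rules with exact steps, always choosing the transition that the machine takes. This gives finitely many placements of roles. Those of time $j$, including the auxiliary ones, lie in $[z_j,z_j+2R]$, where $z_j=R+j(R+2)$. No role is placed twice for the same time. Since times are recorded modulo $10$, two placements of one role are at least $7R$ apart. Likewise, if $q$ is placed at $z$ and $(q,e,Q)$ is a rule, then every placement of a role in $Q$, other than the one at $z+r_e$, is at least $7R$ from $z$.

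For a placement of $q$ at $z$ that is reached after $k$ single steps, take an $x_q$-state at $z$ and a $y_q$-state at $z+(k+1)\eps$. Here $\eps>0$ is so small that all these offsets are below $1$. For each rule $(q,e,Q)$ add a state at $z-r_e$, which witnesses the second diamond. The formulas for roles and rules then hold. For placements of the same time, the distances in (B2), (B3) and (B4) are $2c_i>1$, $R+1$ and $2R-4-2c_i>R$, and (B1) does not apply. Placements of different times that fall under a ban are at least $7R$ apart. So the bans hold. Making $f_1,\dots,f_5$ true at states $0,\pm2,\pm4$ gives $\alpha$ at $0$.
\end{proof}

\begin{theorem}[undecidability, part 3]\label{thm:u1}
In dimension $1$ there are separating reductions for $\lang{C}$ with two agents and for $\lang{}$ with three agents.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:global} to the pair of Lemma~\ref{lem:counter}. For $\lang{C}$ use part 1. For three agents use part 2 with $\Box=K_c$, and add the conjunct $\hK_cp\wedge K_a\neg p\wedge K_b\neg p$ with $p$ fresh. This conjunct forces $r_c>\max(r_a,r_b)$. In the table for an accepting machine it is satisfied by one $p$-state at distance $r_c$ from the point of evaluation.
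\end{proof}

\section{Decidability}\label{sec:dec}

We now show that every case not covered by Theorems~\ref{thm:u3}, \ref{thm:u2} and~\ref{thm:u1} is decidable. Throughout, $\phi$ is the input formula and $k$ is its modal depth.

\subsection{Two attributes}

A \emph{square frame} is a finite subset of $\R^2$ with the relation $\|s-t\|_\infty\leq1$. A slight contraction preserves the relation and ensures that no coordinate difference equals $1$. After that, all sufficiently small perturbations preserve the relation too.

\begin{lemma}\label{lem:plane}
For one agent, satisfiability of $\lang{}$-formulas over $2$-tables is decidable.
\end{lemma}
\begin{proof}
Schwentick and Zeume \cite{SZ2012} show that finite satisfiability is decidable for two-variable first-order logic with unary predicates and two linear orders. We reduce to this problem.

States at distance greater than $k$ from the point of evaluation can be deleted. So we may assume that the integer parts of all coordinates lie in $\{-k-1,\dots,k+1\}$, and that in each coordinate the fractional parts are distinct. Record the integer parts by unary predicates, and let $<_i$ order the states by the fractional part of coordinate $i$. Then $|s[i]-t[i]|\leq1$ iff the integer parts are equal, or they differ by one and the state with the larger integer part is $<_i$-smaller. Adjacency is thus quantifier-free definable, and the standard translation of $\phi$ needs two variables. Conversely, every finite set with two linear orders and an assignment of integer parts arises from a square frame in this way.
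\end{proof}

With several agents, the tolerance rectangles can have such different shapes that the agents place no constraints on one another.

\begin{theorem}[decidability, part 1]\label{thm:d2}
For any number of agents, satisfiability of $\lang{}$-formulas over $2$-tables is decidable.
\end{theorem}
\begin{proof}
Let $\ag=\{1,\dots,n\}$. Let $\mathcal U$ be the class of disjoint unions of isomorphic copies of square frames. Its logic is decidable by Lemma~\ref{lem:plane}. Let $\mathcal U_n$ be the class of frames $(W,R_1,\dots,R_n)$ with every $(W,R_a)$ in $\mathcal U$. We use the transfer theorems for fusions \cite{KW1991}, \cite[Chapter~4]{GKWZ2003}. Since $\mathcal U$ is closed under disjoint unions and isomorphic copies, the logic of $\mathcal U_n$ is the fusion of $n$ copies of the logic of $\mathcal U$, and a fusion of decidable logics is decidable. The frame of every $2$-table is in $\mathcal U_n$. It remains to turn a model of $\phi$ on a frame in $\mathcal U_n$ into a $2$-table.

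Let $\phi$ be true at $w_0$. Consider the sequences $w_0a_1w_1\dots a_jw_j$ with $j\leq k$, in which consecutive agents differ, and $w_{l-1},w_l$ are distinct states of one connected component of $R_{a_l}$. There are finitely many, since components are finite. If $j<k$ and $a$ is not the last agent of such a sequence, then the sequence and its one-step extensions by $a$ form an \emph{$a$-block}. Through last states, this block is a copy of a component of $R_a$. Let the new relation of $a$ be the union of these copies and the identity, and copy the valuation from last states. Every sequence with $j<k$ lies in exactly one $a$-block for each $a$, and a step increases $j$ by at most one. So $\phi$ is still true at $w_0$. The incidence graph of sequences and blocks is a tree.

Represent each block $B$ as a square frame by a map $g_B$. By perturbation, we may assume that all the numbers $g_B(x)[i]$ are linearly independent over $\mathbb Q$. For a large number $N$, put $r_a=(N^a,N^{-a})$. Since the incidence graph is a tree, there is a map $P$ from sequences to $\R^2$ such that
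\[
P(y)-P(x)=\operatorname{diag}(N^a,N^{-a})\,(g_B(y)-g_B(x))
\]
whenever $x,y$ lie in an $a$-block $B$. Within an $a$-block, the tolerance $r_a$ gives the correct relation.

For any $x\neq y$, summing along the path of the tree between them gives
\[
P(y)-P(x)=\sum_{b\in S}(N^b\xi_b,\ N^{-b}\eta_b),
\]
where $S$ is the set of agents that own a block on this path. The numbers $\xi_b,\eta_b$ do not depend on $N$, and they are nonzero by linear independence. So $P$ is injective for large $N$. If $x,y$ lie in no common $a$-block, then $S$ contains an agent other than $a$. If $\max S>a$, the first coordinate exceeds $N^a$ in absolute value for large $N$. If $\min S<a$, the second exceeds $N^{-a}$. So for large $N$ the map $P$ is an isomorphism onto a $2$-table.
\end{proof}

\subsection{One attribute}

Call a finite set $W\subseteq[0,\infty)$ \emph{$B$-sparse} if each interval $[l,l+1)$ with $l\in\mathbb N$ contains at most $B$ of its points. The following lemma is in the spirit of the description of timed reachability in \cite{CJ1999}. We use three classical facts. Monadic second-order (MSO) sentences over finite words define effectively regular languages \cite{Buchi1960}. The letter counts of a regular language form an effectively semilinear set \cite{Parikh1966}. The first-order theory of $(\R,\Z,+,<)$ is decidable \cite{Weispfenning1999}.

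\begin{lemma}\label{lem:mso}
Let $B,m\in\mathbb N$. Let $\chi$ be an MSO sentence in the binary relation $|x-y|\leq1$ and the unary predicates $x<z_j$ and $x=z_j$, for $1\leq j\leq m$. The set of $(z_1,\dots,z_m)\in[0,\infty)^m$ for which $\chi$ holds in some $B$-sparse set is effectively first-order definable in $(\R,\Z,+,<)$.
\end{lemma}
\begin{proof}
We treat separately each of the finitely many order types of the fractional parts of $0,z_1,\dots,z_m$. Code $W$ and the $z_j$ by a word with one letter for each interval $[l,l+1)$, long enough to cover them all. Letter $l$ records the points of $W$ in $[l-1,l)$ and in $[l,l+1)$, and the joint order type of their fractional parts and those of $0,z_1,\dots,z_m$. It also records how $l$ compares with each $\lfloor z_j\rfloor$. The alphabet is finite.

Call a word \emph{coherent} if its first letter has no points in the preceding interval, consecutive letters agree on their common interval and its order relative to $0,z_1,\dots,z_m$, and for each $j$ the comparisons follow the pattern $(<)^*(=)(>)^*$. This is a regular condition. A coherent word is the code of a $B$-sparse set for \emph{every} choice of fractional parts of the $z_j$ with the fixed order type. Indeed, the points can be chosen one interval at a time, since $[0,1)$ is dense and has no greatest element.

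Each point is given by a position in the word and a number at most $B$, and the relations used in $\chi$ can be read from the letters. So $\chi$ translates into an MSO sentence about words, and the coherent codes of its models form an effectively regular language. The number $\lfloor z_j\rfloor$ counts the letters marked $<$ for $j$. Hence the possible tuples of integer parts form an effectively semilinear set. This set and the fixed order type give the required definition.
\end{proof}

\begin{theorem}[decidability, part 2]\label{thm:d1}
Satisfiability over $1$-tables is decidable for $\lang{CDM}$ with one agent and for $\lang{DM}$ with two agents.
\end{theorem}
\begin{proof}
With two agents we try both orders of the tolerances. So assume that $r_a=1$, and that $r_b=R\geq1$ if there is a second agent. Every $D_G$ and $M_G$ can then be replaced by $K_a$ or $K_b$. In the two-agent case, delete the states at distance greater than $kR$ from the point of evaluation.

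Next we thin the table. Keep the point of evaluation. In each interval $[l,l+1)$, keep the first and last state, and for each subformula the first and last state at which it is false. An interval of length at least $2$ that contains a point of $[s,t]$, where $t-s<1$, contains $s$ or $t$. So if $K_e\psi$ is false at a retained state, a retained state witnesses this. With one agent, the states in $[l,l+1)$ lie in a single connected component, and the gaps between successive occupied intervals are unchanged. So connectedness between retained states is preserved, and a component that falsifies a subformula somewhere still does. By induction, all subformulas keep their truth values. After a translation by an integer the table is $B$-sparse, where $B=2|\phi|+3$.

For one agent, the truth of $\phi$ at some state is expressible in MSO, common knowledge included. We apply Lemma~\ref{lem:mso} with $m=0$.

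For two agents we may assume that $W\subseteq[R,\infty)$. The table is covered by $2k+1$ intervals of length $R$. In each of them, mark for each subformula the first and last state at which it is false. Padding the list with arbitrary states, we obtain marked states $y_1,\dots,y_h$, where $h=2(2k+1)|\phi|$.

Take the numbers $y_j-R$, $y_j$ and $y_j+R$ as parameters. Let $\chi$ say that each $y_j$ is a state, and that there are sets $X_\psi$, one for each subformula $\psi$, with $X_\phi\neq\emptyset$, which obey the semantic clauses for the Boolean connectives and $K_a$, and which satisfy the following for each subformula $K_b\psi$:
\begin{enumerate}
\item[(i)] $x\notin X_{K_b\psi}$ iff $y_j-R\leq x\leq y_j+R$ for some $y_j\notin X_\psi$;
\item[(ii)] for each $x\notin X_\psi$ there are $y_j,y_l\notin X_\psi$ with $y_j\leq x\leq y_l\leq y_j+R$.
\end{enumerate}
This is expressible in the signature of Lemma~\ref{lem:mso}. Under (ii), a state within distance $R$ of some $x\notin X_\psi$ is within distance $R$ of a marked state outside $X_\psi$. So, given (ii), condition (i) is equivalent to the semantic clause for $K_b$. It follows that our table satisfies $\chi$, and that every sparse set satisfying $\chi$ with parameters of this form carries a model of $\phi$. By Lemma~\ref{lem:mso}, the existence of suitable $R\geq1$ and $y_1,\dots,y_h\geq R$ is expressed by a sentence of $(\R,\Z,+,<)$, whose truth can be decided.
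\end{proof}

\subsection{The classification}

We can now collect the results.

\begin{theorem}\label{thm:main}
Fix $d\geq1$, a number $n\geq1$ of agents, and one of the eight languages $\mathcal L$. Satisfiability of $\mathcal L$-formulas over $d$-tables is decidable if and only if one of the following holds:
\begin{enumerate}
\item $d=1$ and $n=1$;
\item $d=1$, $n=2$, and $\mathcal L$ has no common knowledge;
\item $d=2$, $n=1$, and $\mathcal L$ has no common knowledge;
\item $d=2$ and $\mathcal L=\lang{}$.
\end{enumerate}
In all other cases it is $\Sigma^0_1$-complete, and the set of $\mathcal L$-formulas valid over $d$-tables is not recursively enumerable.
\end{theorem}
\begin{proof}
Cases 1 and 2 follow from Theorem~\ref{thm:d1}. Cases 3 and 4 follow from Theorem~\ref{thm:d2}, since $D_{\{a\}}$ and $M_{\{a\}}$ coincide with $K_a$. A separating reduction remains one when agents or operators are added. So the other cases are covered by Theorem~\ref{thm:u1} for $d=1$, by Theorem~\ref{thm:u2} for $d=2$, and by Theorem~\ref{thm:u3} for $d\geq3$. Lemma~\ref{lem:sep} completes the proof.
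\end{proof}

Similarity is also often measured by a single distance, such as the Euclidean or the Manhattan distance. For a real normed space $X\neq\{0\}$, an \emph{$X$-dataset} is a similarity model with finite $W\subseteq X$, $A=(0,\infty)$, $E(s,t)=\{\rho\in A:\|s-t\|\leq\rho\}$, and $C(a)=[r_a,\infty)$ for some numbers $r_a>0$.

\begin{theorem}\label{thm:norm}
Suppose that $n\geq2$ or that $\mathcal L$ has common knowledge. Satisfiability of $\mathcal L$-formulas over $X$-datasets is decidable if and only if $X$ is infinite-dimensional, or $\dim X=1$ and $n=1$, or $\dim X=1$, $n=2$ and $\mathcal L$ has no common knowledge.
\end{theorem}
\begin{proof}
Dimension one is the case $d=1$ of Theorem~\ref{thm:main}. Let $2\leq\dim X<\infty$. Lemmas~\ref{lem:pin} and~\ref{lem:grid} hold for every norm, and their formulas do not change when the norm is scaled. The proof of Lemma~\ref{lem:global} applies unchanged. Write the pair of Lemma~\ref{lem:grid} with $K_a$. Then use either $C_{\{a\}}$, or $\Box=K_b$ with the conjunct $\hK_bp\wedge K_a\neg p$ as in Theorem~\ref{thm:u1}. Satisfiability then separates the accepting from the rejecting machines, so it is undecidable.

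Let $X$ be infinite-dimensional. Up to renaming the agents, the relations of a dataset form a chain $R_1\subseteq\dots\subseteq R_n$ of reflexive symmetric relations, and $D_G$ and $M_G$ coincide with $K_{\min G}$ and $K_{\max G}$. After this replacement, the smallest filtration gives a model of $\phi$ with such a chain and at most $2^{|\phi|}$ states. It suffices to show that every finite model of this kind is isomorphic to an $X$-dataset.

For $s\neq t$, let $\kappa(s,t)$ be the least $a$ with $sR_at$, or $n+1$ if there is none. For small $\eps>0$ the distances $1+\eps\kappa(s,t)$ are realized in a Euclidean space, because the Gram matrix of a regular simplex stays positive definite under small perturbations. By Dvoretzky's theorem \cite{Dvoretzky1961}, every finite-dimensional Euclidean space embeds linearly in $X$ with distortion arbitrarily close to $1$. Now take $r_a=1+\eps(a+\frac12)$.
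\end{proof}

\section{Conclusion}

The good computational behaviour of epistemic logic over similarity graphs carries over to finite numerical tables when the number of attributes may grow with the formula. For a fixed schema, decidability survives only in the four cases of Theorem~\ref{thm:main}. In all other cases, no recursive set of axioms and effective finitary rules, added to the systems of \cite{LW2023}, can capture the logic of the data. These results concern satisfiability and validity; checking a formula in a given rational table remains a polynomial-time problem.

Two questions are not settled here. We have not determined the exact complexity of the decidable cases. Also, Theorem~\ref{thm:norm} leaves out one agent without common knowledge. For the maximum norm, Theorem~\ref{thm:main} places the boundary in that case between dimensions two and three. Its proof uses the flat faces of the cube through Lemma~\ref{lem:cross}, and it does not cover finite Euclidean datasets.

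\end{document}
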